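# The Price of Partial Observations in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many more episodes cooperative agents need when they cannot see each other's observations and actions during training. Each agent has $p$ policy parameters and a private reward, and each communication link carries $b$ bits per episode on average. If observations and actions are visible to all, the network has no effect on the order of the optimal error. We show that this fails under partial observations. For every communication graph and every pattern of coupling between the agents, the asymptotic minimax error is multiplied by an explicit cut ratio between $1$ and $p$. Our lower bound holds for all algorithms, including those that explore outside the policy class or signal through the environment. We match it up to a factor $O(\log^3N)$, where $N$ is the number of agents, with a method that routes selected returns and handles the others by zeroth-order estimation. In particular, among algorithms whose communication is sublinear in the number of episodes, zeroth-order estimation is optimal up to an absolute constant.

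**Index Terms:** Multi-Agent Reinforcement Learning, Partial Observation, Zeroth-Order Optimization, Minimax Lower Bounds

## I. Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), a team of agents tunes local policies to maximize a sum of private rewards. Early decentralized methods with guarantees let every agent see the joint state and action [2], which is unrealistic in large systems. Zhang and Zavlanos [1] removed this requirement by combining zeroth-order gradient estimates with consensus on the team return. In their experiments, performance depends on whether the communication graph follows the coupling between the agents. This leaves three questions. What must be lost under partial observations? How does the loss depend on the two graphs? Is the dimension cost of zeroth-order estimation avoidable?

The difficulty is that a policy gradient is a correlation between one agent's trajectory and another agent's reward. With full observations, the agent that receives the reward can compute this correlation, average it over many episodes, and send a short summary. With partial observations, the two factors are stored at different nodes, and averaging either one first destroys the correlation.

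In this paper, we show that there are essentially only two remedies. The agents can transmit individual returns, which uses bandwidth in every episode. Or they can perturb their policies in directions known in advance, which uses almost no bandwidth but multiplies the variance by $p$. A suitable mixture of the two is nearly optimal on every network.

**Related work:** Zeroth-order methods for agents with private rewards are analyzed in [1], [3], [4]. Sparse or decaying coupling is exploited in [4]–[6], and likelihood-ratio methods with a shared return go back at least to [7]. These analyses give guarantees for particular algorithms. The dimension cost of black-box search for a single learner is studied in [8], [9]. Such results do not bound our agents, who can use their own trajectories.

In distributed stochastic optimization, the network typically affects only lower-order terms [10]. Tyurin [11] characterizes optimal time under bandwidth limits through graph cuts. In those models each worker can compute a stochastic gradient by itself.

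The closest precedent for our lower bound is the theorem of Hadar, Liu, Polyanskiy and Shayevitz [12] that estimating a correlation between two parties requires a number of bits inversely proportional to the squared error. See [13] for vector-valued data and [14] for Fisher information under communication limits. The data in these works are passive. Here the agents control the data, and control lets them beat the passive bound. Our proof adapts the tensorization idea of [12] and measures what control adds.

Our algorithm uses weak derivatives [15], shared random seeds [16], tree embeddings [17], their application to congestion [18], and iterate averaging [19].

**Contributions:** Let $T$ be the horizon and $D$ the largest number of rewards that one agent influences. We prove that, after a large number $K$ of episodes, the minimax squared partial gradient has order
$$
\frac{pT\,D^2}{K}\ \text{ with full observations},\qquad \frac{pT\,\Gamma}{K}\ \text{ with partial observations},
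$$
the latter up to $O(\log^3N)$. The index $\Gamma\in[D^2,pD^2]$ is defined in (3). No assumption is made on the degrees or geometry of either graph. To our knowledge, this is the first characterization of the cost of partial observations in terms of both graphs.

The result concerns the leading term as $K\to\infty$, for differentiable stochastic policies and a possibly nonconcave objective with a nondegenerate maximizer. It does not cover the merely Lipschitz objectives of [1].

Section II formulates the problem. Section III presents the algorithm and the matching bounds. Section IV evaluates them on examples, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

Consider $N\ge2$ agents in an episodic Markov decision process with finite state, action and observation sets and horizon $T\ge2$. At step $t$, agent $i$ receives a local observation $o_{i,t}$ and takes an action $a_{i,t}$. Its policy $\pi_i(a\mid o;\theta_i)$ is continuously differentiable in $\theta_i\in\Theta_i$, where $\Theta_i\subseteq\mathbb R^p$ is closed and convex. Only agent $j$ sees its rewards, whose accumulated value over an episode is $R_j$. The team objective on $\Theta=\prod_i\Theta_i$ is
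$$
J(\theta)=\sum_{j=1}^NJ_j(\theta),\qquad J_j(\theta)=\mathbb E_\theta[R_j].
$$
We write $\nabla_i$ for the gradient in $\theta_i$ and $\partial_c$ for the derivative in its $c$-th coordinate. The symbol $\log$ has base two, and $C$ denotes absolute constants.

**Assumption 2.1.** We have $|R_j|\le1$ and $|\partial_c\pi_i|\le\pi_i$ for all $i,j,c$.

Softmax policies with features in $[0,1]^p$ satisfy the second condition.

**Assumption 2.2.** There are known sets $\mathcal C_i\ni i$ such that $J_j$ does not depend on $\theta_i$ when $j\notin\mathcal C_i$.

The sets $\mathcal C_i$ form the *coupling graph*, which may be complete. Put $D=\max_i|\mathcal C_i|$. The score $s_i=\sum_t\nabla_i\ln\pi_i(a_{i,t}\mid o_{i,t};\theta_i)$ is a sum of $T$ martingale differences with coordinates in $[-1,1]$. Hence
$$
\nabla_iJ(\theta)=\sum_{j\in\mathcal C_i}\mathbb E_\theta[R_js_i],\qquad \mathbb E_\theta\|s_i\|^2\le pT. \tag{1}
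$$

**Assumption 2.3.** For a known $\Lambda\ge16p$, each $\Theta_i$ has diameter at most $\Lambda$, and $\nabla^2J$ is $\Lambda$-Lipschitz with norm at most $\Lambda$. The maximizer $\theta^*$ is at distance at least $1/\Lambda$ from the boundary of $\Theta$, and $J(\theta^*)-J(\theta)\ge\|\theta-\theta^*\|^2/\Lambda$ on $\Theta$.

The constant $\Lambda$ can be arbitrarily large and will not enter the leading terms.

The agents communicate over a known connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. A *distributed algorithm* runs $K$ episodes. Within an episode, each agent may act by any rule based on its own data, its messages, and private and shared randomness. Messages are exchanged between episodes and after the last one, in any finite number of rounds. Finally, agent $i$ outputs $\hat\theta_i\in\Theta_i$. The policy classes are known, while the dynamics and rewards are not.

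**Assumption 2.4.** For a given $b>0$ and every value of the shared randomness, the record of each link takes at most $2^{bK}$ values. The record lists what was sent, in which direction, and when.

Thus a link carries $b$ bits per episode on average, and information encoded in timing is counted. As in [1], we measure accuracy by a squared gradient, here agent by agent:
$$
\mathcal R_K=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \max_i\ \mathbb E\|\nabla_iJ(\hat\theta)\|^2. \tag{2}
$$
The supremum is over problems satisfying Assumptions 2.1–2.3. Let $\mathcal R_K^{\rm full}$ be the same quantity when all observations and actions are shown to everyone after each episode. The policies, the privacy of rewards and the bandwidth are unchanged. We call $\mathcal R_K/\mathcal R_K^{\rm full}$ the *price of partial observations*.

For $S\subseteq\mathcal V$, let $\partial S$ be the set of links leaving $S$. A *packing across $S$* is a nonempty set $I\subseteq S$ with pairwise disjoint nonempty sets $A_i\subseteq\mathcal C_i\setminus S$ for $i\in I$. Define
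$$
\Gamma=\max\left\{D^2,\ \max_{S,\ \text{packings across }S}\ \frac{\sum_{i\in I}|A_i|^2}{b|\partial S|+|I|/p}\right\}. \tag{3}
$$
Since $|A_i|\le D$, we have $D^2\le\Gamma\le pD^2$. The two terms in the denominator correspond to the two remedies described in Section I.

## III. Algorithm Design and Theoretical Analysis

We first construct an algorithm whose error is governed by $\Gamma$. We then show that no algorithm does better by more than a polylogarithmic factor.

### A. Distributed Policy Optimization with Routed Returns

Before an episode, the agents use shared randomness to draw a uniform coordinate $c\in\{1,\dots,p\}$ and independent uniform signs $\sigma_{i,t}$. At step $t$, agent $i$ uses the perturbed policy
$$
\pi_i+\sigma_{i,t}\,\partial_c\pi_i. \tag{4}
$$
Every agent knows the vector $u_i=p\,\mathbf e_c\sum_t\sigma_{i,t}$, where $\mathbf e_c$ is the $c$-th unit vector.

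**Lemma 3.1.** *Under Assumption 2.1, (4) is a policy. Averaged over the signs, the joint trajectory $\tau$, including rewards, has the law induced by $\theta$. Moreover, $\mathbb E[u_i\mid\tau]=s_i$ and $\mathbb E\|u_i\|^2=p^2T$.*

Therefore $R_ju_i$ is an unbiased zeroth-order estimate of $\nabla_iJ_j$ that agent $j$ can average locally. The estimate $R_js_i$ has a second-moment bound that is $p$ times smaller, but agent $i$ needs $R_j$ to form it.

A *plan* decides how each pair of agents is treated. It specifies:

- for each $i$, a set $Z_i\subseteq\mathcal C_i$ of rewards handled by zeroth-order estimation;
- a rate $r_{ij}\in(0,1]$ for each $j\in\mathcal C_i\setminus Z_i$;
- for each $j$ and $\zeta\in[0,1]$, a subtree $\mathcal T_j(\zeta)$ of $\mathcal G$ that contains $j$ and its *recipients*, the agents $i$ with $j\in\mathcal C_i\setminus Z_i$ and $\zeta\le r_{ij}$.

The *load* of a link $e$ is $\sum_j\mathbb P(e\in\mathcal T_j(\zeta))$ for uniform $\zeta$.

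**Lemma 3.2.** *There is a finitely supported distribution over plans under which every link has mean load at most $b/2$. Every plan in its support satisfies, for all $i$,*
$$
\sum_{j\in\mathcal C_i\setminus Z_i}\frac1{r_{ij}}\le C\,\Gamma\log^3N,\qquad p|Z_i|^2\le C\,\Gamma\log^2N .
$$

In each episode, the agents draw such a plan and independent uniform $\zeta_1,\dots,\zeta_N$ from shared randomness. Agent $j$ rounds $R_j$ at random to a sign $\hat R_j$ with mean $R_j$. The estimate of $\nabla_iJ$ from this episode is
$$
g_i=\Big(\sum_{j\in\mathcal C_i\setminus Z_i}\frac{\mathbf 1\{\zeta_j\le r_{ij}\}}{r_{ij}}\hat R_j\Big)s_i+\Big(\sum_{j\in Z_i}\hat R_j\Big)u_i. \tag{5}
$$

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, $\mathbb Eg_i=\nabla_iJ(\theta)$ and $\mathbb E\|g_i\|^2\le C\,pT\,\Gamma\log^3N$.*

**Algorithm 1: Distributed Policy Optimization with Routed Returns.** Set $n=\lfloor K^{2/3}\rfloor$ and $M=\lfloor K^{1/3}/3\rfloor$.

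1. Play each point of a fixed minimal $\Lambda^{-3}$-net of $\Theta$ for $\lceil\sqrt K\rceil$ episodes. For each point, every agent floods the sum of its rounded returns. Let $\theta^0$ be the empirically best point.
2. For $m=0,\dots,2M-1$:
   - Run $n$ episodes with the policies (4) at $\theta^m$. After each, agent $j$ sends the bit $\hat R_j$ along $\mathcal T_j(\zeta_j)$.
   - For each $i$ with $j\in\mathcal C_i$, agent $j$ sends $i$ the integer vector $\sum\mathbf 1\{j\in Z_i\}\hat R_ju_i$, summed over these $n$ episodes.
   - Agent $i$ forms the average $g_i^m$ of (5) and sets $\theta_i^{m+1}=\mathrm{Proj}_{\Theta_i}(\theta_i^m+g_i^m/\Lambda)$.
3. Output $\hat\theta=M^{-1}\sum_{m=M}^{2M-1}\theta^m$.

Integers are sent with fixed length $O(\log K)$, so the transmission schedule depends only on the shared randomness. If that schedule would violate Assumption 2.4, the agents send nothing and output a fixed point.

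**Theorem 3.4 (Learning Rate of Algorithm 1).** *Let Assumptions 2.1–2.3 hold. For $K\ge K_0(N,p,T,b,\Lambda)$, Algorithm 1 uses at most $K$ episodes, satisfies Assumption 2.4, and achieves*
$$
\max_i\mathbb E\|\nabla_iJ(\hat\theta)\|^2\le C\,\frac{pT\,\Gamma\log^3N}{K}.
$$
*With $o(K)$ bits per link, variants of the algorithm achieve $4p^2TD^2/K$ under partial observations and $4pTD^2/K$ under full observations.*

We have not optimized $K_0$. The search in Step 1, which accommodates nonconcave objectives, makes it exponential in $Np$. Lemma 3.3 has no such restriction, and (5) can be used in any stochastic gradient method.

### B. Lower Bound for Arbitrary Distributed Algorithms

Fix a packing $(A_i)_{i\in I}$ across a set $S$. Let $K\ge4p^5$ and $\gamma=\sqrt{p/K}$. We define one problem for each $\mu=(\mu_i)_{i\in I}$ with $\mu_i\in[-\gamma,\gamma]^p$.

In every episode, each agent $j$ observes an independent uniform vector $x_j\in\{\pm1\}^p$, which stays fixed for all $T$ steps. Actions are signs, and the policy class is
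$$
\pi_j(a\mid x;\theta_j)=\tfrac12+\tfrac14a\langle\theta_j,x\rangle,\qquad \Theta_j=[-1/p,1/p]^p.
$$
Let $T'$ be the largest odd integer not exceeding $T$, and put
$$
z_i=\mathrm{sign}(a_{i,1}+\dots+a_{i,T'})\,x_i.
$$
At the end of the episode, the environment draws conditionally independent signs $y_i$, $i\in I$, with means $\langle\mu_i,z_i\rangle$. This is possible because $p\gamma\le1/2$. It pays
$$
R_j=-\tfrac12a_{j,1}a_{j,2}+\tfrac12\sum_{i\in I}\mathbf 1\{j\in A_i\}\,y_i. \tag{6}
$$

Let superscripts index episodes. For any algorithm, the likelihood of the complete history relative to $\mu=0$ is $\prod_{i,k}(1+y_i^k\langle\mu_i,z_i^k\rangle)$. Its logarithmic gradient in $\mu_i$ is
$$
G_i=\sum_{k=1}^K\frac{y_i^kz_i^k}{1+y_i^k\langle\mu_i,z_i^k\rangle}.
$$
Let $\mathcal H_S$ be everything that the agents in $S$ know at the end. The trace of their Fisher information about $\mu_i$ is
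$$
\Phi_i(\mu)=\mathbb E_\mu\big\|\mathbb E_\mu[G_i\mid\mathcal H_S]\big\|^2.
$$

**Lemma 3.5.** *For every distributed algorithm satisfying Assumption 2.4 and every $\mu$ as above,*
$$
\sum_{i\in I}\Phi_i(\mu)\le20\,pK\big(b|\partial S|+|I|/p\big).
$$

In words, a bit sent across the cut is worth $O(p)$ units of Fisher information. An agent's control over its actions is worth only $O(1)$ units per episode.

**Theorem 3.6 (Price of Partial Observations).** *There are absolute constants $c_0,C>0$ with the following property. For every connected communication graph, every coupling graph and all $K\ge K_0(N,p,T,b,\Lambda)$,*
$$
c_0\frac{pT\,\Gamma}{K}\le\mathcal R_K\le C\frac{pT\,\Gamma\log^3N}{K},
\qquad
c_0\frac{pTD^2}{K}\le\mathcal R_K^{\rm full}\le 4\frac{pTD^2}{K}.
$$

The price of partial observations is therefore $\Gamma/D^2$, up to $O(\log^3N)$. The lower bounds use strongly concave objectives, so the price is not caused by nonconcavity.

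**Corollary 3.7 (Optimality of Zeroth-Order Estimation).** *Let $D\ge2$. Among algorithms that use $o(K)$ bits per link under partial observations, the optimal asymptotic error is $\Theta(p^2TD^2/K)$, with absolute constants.*

Indeed, such an algorithm eventually satisfies Assumption 2.4 for every $b>0$. Taking $S=\{i\}$ with $|\mathcal C_i|=D$ gives $\Gamma\ge(D-1)^2/(bN+1/p)$. Apply Theorem 3.6 with $b=1/(Np)$. The upper bound is in Theorem 3.4.

## IV. Examples

We now evaluate $\Gamma$ analytically. Suppose first that each agent influences, and is influenced by, a bounded number of agents. Let $m(S)$ count the pairs $i\in S$, $j\in\mathcal C_i\setminus S$. Every packing has $|I|\le m(S)$ and $|A_i|=O(1)$, and a maximal matching gives a packing with $|I|=\Omega(m(S))$. Hence
$$
\Gamma\asymp1+\min\Big\{p,\ \max_S\frac{m(S)}{b|\partial S|}\Big\}.
$$
The price is thus the congestion of the sparsest cut, capped at $p$. This quantifies the informal notion in [1] of a communication graph that respects the coupling.

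For instance, consider nearest-neighbor coupling on a $\sqrt N\times\sqrt N$ grid, with $b=1$.

| Communication graph | Order of $\Gamma/D^2$ |
|---|---|
| The grid itself | $1$ |
| A chain that follows the rows | $\min\{p,\sqrt N\}$ |
| A chain listing one checkerboard color first | $\min\{p,N\}$ |

On a chain, $\max_Sm(S)/|\partial S|$ has the order of the largest number of coupled pairs separated by one link. The two chains have the same spectral gap and diameter, so neither quantity determines the price.

Next, split the agents into $N/D$ teams of even size $D$, each completely coupled. Place half of each team in each half of a chain, again with $b=1$. The middle cut has a packing of $N/D$ sets of size $D/2$, and every packing satisfies $\sum_i|A_i|^2\le DN$. So $\Gamma/D^2\asymp\min\{p,N/D\}$. Under complete coupling, one bit per link and episode removes the price up to logarithms. Partial observations cost the most when coupling is sparse and poorly aligned with the network.

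## V. Conclusion

In this paper, we characterized the asymptotic price of partial observations in cooperative MARL for every communication graph and coupling graph, up to $O(\log^3N)$. The network multiplies the leading statistical term, and zeroth-order estimation caps the loss at the local parameter dimension. It remains open to remove the logarithmic gap and to obtain matching bounds for small $K$ or for nonsmooth objectives.

## Appendix

### A. Proof of Lemma 3.1

The function (4) is nonnegative by Assumption 2.1. It sums to one because $\sum_a\partial_c\pi_i=0$. Given $c$, the joint law of the trajectory and the signs is
$$
\mathbb P_\theta(d\tau)\prod_{i,t}\frac{1+\sigma_{i,t}\,\partial_c\ln\pi_i(a_{i,t}\mid o_{i,t};\theta_i)}2 .
$$
Summing over the signs shows that $\tau$ has law $\mathbb P_\theta$ and is independent of $c$. The formula also gives $\mathbb E[\sum_t\sigma_{i,t}\mid\tau,c]=s_{i,c}$. Averaging over $c$ yields $\mathbb E[u_i\mid\tau]=s_i$. The signs are unconditionally independent and uniform, so $\mathbb E\|u_i\|^2=p^2T$. ∎

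### B. Proof of Lemma 3.2

We use the following form of the tree embedding theorem.

**Lemma B.1 ([17]).** *Let $d$ be a metric on $N\ge2$ points with nonzero distances in $[1,2^{h-1}]$. There is a random chain of partitions $\mathcal P_0,\dots,\mathcal P_h$, each refining the next, from the singletons to the whole set, with two properties. Sets in $\mathcal P_q$ have diameter at most $2^q$. For an absolute constant $C_1\ge1$ and all $u,v$,*
$$
\sum_{q<h}2^q\,\mathbb P(\mathcal P_q\text{ separates }u,v)\le C_1d(u,v)\log N.
$$

*Step 1: rates for one cut.* Fix $U\subseteq\mathcal V$ and start with $B=\mathcal V\setminus U$. Choose $i\in U$ maximizing $|\mathcal C_i\cap B|$. If this number is less than $\sqrt{2\Gamma/p}$, stop. Otherwise put $A_i=\mathcal C_i\cap B$, set $r_j^U=|A_i|/\Gamma\le1$ for $j\in A_i$, remove $A_i$ from $B$, and repeat. Call the final set $B_U$ and give its elements rate zero.

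If any sets were chosen, they form a packing across $U$, and each satisfies $1/p\le|A_i|^2/(2\Gamma)$. By (3),
$$
\sum_{j\notin U}r_j^U=\sum_{i\in I}\frac{|A_i|^2}\Gamma\le b|\partial U|+\frac{|I|}p\le b|\partial U|+\frac12\sum_{j\notin U}r_j^U.
$$
Now fix $i\in U$. If $l$ elements of $\mathcal C_i$ remain in $B$ before a step, every element removed in that step gets rate at least $l/\Gamma$. Hence the $l$-th last removed element of $\mathcal C_i$ has rate at least $l/\Gamma$. We conclude that
$$
\sum_{j\notin U}r_j^U\le2b|\partial U|,\qquad
\sum_{j\in\mathcal C_i\setminus(U\cup B_U)}\frac1{r_j^U}\le\Gamma(1+\ln N),\qquad
|\mathcal C_i\cap B_U|<\sqrt{\frac{2\Gamma}p}. \tag{7}
$$

*Step 2: a plan from a chain of partitions.* Put $h=\lceil2\log N\rceil+1$ and $\rho=32C_1\log N$. Fix a chain $\mathcal P_0,\dots,\mathcal P_h$ from the singletons to $\{\mathcal V\}$, and a simple path between every two nodes. Let $\mathcal U_i$ consist of the sets containing $i$ at levels $q<h$. Define $r_{ii}=1$ and
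$$
Z_i=\bigcup_{U\in\mathcal U_i}(\mathcal C_i\cap B_U),\qquad
r_{ij}=\frac1\rho\min_{U\in\mathcal U_i,\ j\notin U}r_j^U\quad(j\in\mathcal C_i\setminus Z_i,\ j\ne i).
$$
By (7), $p|Z_i|^2\le2h^2\Gamma$ and $\sum_j1/r_{ij}\le1+\rho h\Gamma(1+\ln N)$. These are the two required inequalities.

To build $\mathcal T_j(\zeta)$, represent a set by $j$ if it contains $j$, and by its smallest element otherwise. For each $U\in\mathcal P_q$ that contains a recipient but not $j$, take the fixed path from its representative to that of its parent in $\mathcal P_{q+1}$. These paths connect all recipients to $j$. Let $\mathcal T_j(\zeta)$ be a spanning tree of their union together with $j$. The path for $U$ is used only if $\zeta\le r_j^U/\rho$.

*Step 3: mixing the plans.* Let $\omega$ be a probability vector on the links, and give link $e$ the length $\ell_e=1+|\mathcal E|\omega_e$. The total length is $2|\mathcal E|\le N^2$, so Lemma B.1 applies to the shortest-path metric. Use its random chain and shortest paths in Step 2. By (7),
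$$
\sum_e\ell_e\,\mathrm{load}(e)\le\sum_{q<h}\sum_{U\in\mathcal P_q}2^{q+1}\frac{2b|\partial U|}{\rho}
=\frac{8b}\rho\sum_e\sum_{q<h}2^q\,\mathbf 1\{\mathcal P_q\text{ separates the ends of }e\}.
$$
The expectation is at most $16C_1b|\mathcal E|\log N/\rho=b|\mathcal E|/2$. Since $\ell_e\ge|\mathcal E|\omega_e$, some plan has $\sum_e\omega_e\,\mathrm{load}(e)\le b/2$.

This holds for every $\omega$, and Step 2 produces finitely many plans. The minimax theorem therefore gives a mixture with mean load at most $b/2$ on every link. ∎

### C. Proofs of Lemma 3.3 and Theorem 3.4

*Proof of Lemma 3.3.* Condition on the plan. Unbiasedness follows from (1) and Lemma 3.1. The $\zeta_j$ are independent of each other and of everything else. Averaging over them, the square of the first bracket in (5) is at most $D^2+\sum_j1/r_{ij}$. Thus
$$
\mathbb E\|g_i\|^2\le2pT\Big(D^2+\sum_j\frac1{r_{ij}}\Big)+2p^2T|Z_i|^2,
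$$
and Lemma 3.2 completes the proof. ∎

*Proof of Theorem 3.4.* In this proof, $O(\cdot)$ may depend on $N,p,T,b,\Lambda$, and $K$ is large. Let $\nu$ be the bound on $\mathbb E\|g_i\|^2$.

The algorithm uses $2Mn+O(\sqrt K)\le K$ episodes. The integer messages take $O(K^{1/3}\log K)$ bits. The number of return bits on a link is a sum of at most $K$ independent variables in $[0,N]$, each with mean at most $b/2$.

Write $\Delta^m=g^m-\nabla J(\theta^m)$ and $\delta=K^{-0.3}$, for the run without the budget check. The estimate (5) is bounded by a constant. Since $n\delta^2\asymp K^{1/15}$, Hoeffding's inequality and a union bound show that the following hold with probability at least $1-K^{-2}$:

- the schedule respects the budget;
- all estimates of $J$ in Step 1 are accurate to $\Lambda^{-5}/4$;
- $\|\Delta^m\|\le\delta$ for every $m$.

Work on this event. Since $\nabla J(\theta^*)=0$, some net point has value at least $J(\theta^*)-\Lambda^{-5}/2$. Hence $J(\theta^0)\ge J(\theta^*)-\Lambda^{-5}$, and quadratic growth gives $\|\theta^0-\theta^*\|\le\Lambda^{-2}$.

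Quadratic growth also gives $\nabla^2J(\theta^*)\preceq-(2/\Lambda)\,\mathrm{Id}$. On the ball of radius $\Lambda^{-2}$ about $\theta^*$, the eigenvalues of $\nabla^2J$ therefore lie in $[-\Lambda,-1/\Lambda]$. By induction, the iterates stay in this ball, the projection is inactive, and
$$
\|\theta^{m+1}-\theta^*\|\le(1-\Lambda^{-2})\|\theta^m-\theta^*\|+\delta/\Lambda.
$$
So $\|\theta^m-\theta^*\|=O(\delta)$ for $m\ge M$. At this distance from $\theta^*$, the gradient is affine up to $O(\delta^2)$. Put $\bar\Delta=M^{-1}\sum_{m=M}^{2M-1}\Delta^m$. Summing the updates gives
$$
\nabla J(\hat\theta)=\frac1M\sum_{m=M}^{2M-1}\nabla J(\theta^m)+O(\delta^2)
=\frac{\Lambda(\theta^{2M}-\theta^M)}M-\bar\Delta+O(\delta^2)
=-\bar\Delta+O(K^{-0.6}).
$$
The $\Delta^m$ are martingale differences, so $\mathbb E\|\bar\Delta_i\|^2\le\nu/(Mn)$. The gradient is bounded on $\Theta$, so the complementary event contributes $O(K^{-2})$. Therefore $\mathbb E\|\nabla_iJ(\hat\theta)\|^2\le(3+o(1))\nu/K\le4\nu/K$.

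For the first variant, take $Z_i=\mathcal C_i$. No return bits are sent, and $\nu=p^2TD^2$.

Under full observations, use $g_i=\sum_{j\in\mathcal C_i}R_js_i$, for which $\nu=pTD^2$. Agent $j$ computes each batch sum of $R_js_i$, rounds it to an integer vector and floods it. Every agent can then track $\theta^m$ and compute the next scores. Rounding changes $g^m$ by $O(1/n)$, which is absorbed in the $O(K^{-0.6})$ term. ∎

### D. Proof of Lemma 3.5

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in nats. Two standard facts are used. First, Pinsker's inequality gives, for a random sign $Z$,
$$
\mathbb E\big(\mathbb E[Z\mid U,V]-\mathbb E[Z\mid V]\big)^2\le2\,\mathsf I(Z;U\mid V). \tag{8}
$$
Second, $\sum_l\mathsf I(U_l;V)\le\mathsf I((U_l)_l;V)$ for independent $U_l$, and likewise under conditioning.

*Step 1: the environment as a source of a few extra messages.* Fix $\mu$ and let $\epsilon_i=\|\mu_i\|_1\le1/2$. Generate $y_i^k$ from an independent label $\lambda_i^k$ as follows. For each $c\ge1$, with probability $|\mu_{i,c}|$ the label is $c$ and $y_i^k=\mathrm{sign}(\mu_{i,c})z^k_{i,c}$. With probability $1-\epsilon_i$, the label is $0$ and $y_i^k$ is a fresh fair coin. This gives the correct law.

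Let $\mathcal K_i=\{k:\lambda_i^k=0\}$. Labels affect the history only through the signs $y$. Given the complete history without labels, the probability that $k\in\mathcal K_i$ is therefore $(1-\epsilon_i)/(1+y_i^k\langle\mu_i,z_i^k\rangle)$. It follows that
$$
\mathbb E[G_i\mid\mathcal H_S]=\frac{\mathbb E[\tilde G_i\mid\mathcal H_S]}{1-\epsilon_i},\qquad
\tilde G_i=\sum_{k\in\mathcal K_i}y_i^kz_i^k. \tag{9}
$$

Let $\Omega$ consist of the labels and the shared randomness. Define:

- $X=(X^0,\dots,X^K)$, where $X^0$ is all private randomness in $S$ and $X^k=(x_j^k)_{j\in S}$;
- $Y$, the private randomness and observations outside $S$, together with the fair coins;
- $\Pi$, the records of the links in $\partial S$, together with all $y_i^k$ for $k\notin\mathcal K_i$.

Given $\Omega$, the inputs $X$ and $Y$ are independent. Regard the signs included in $\Pi$ as messages sent from $S$. A value of $\Pi$ occurs exactly when each side, on receiving its incoming part, produces its outgoing part. This is a condition on $X$ together with a condition on $Y$. Hence **$X$ and $Y$ are independent given $(\Omega,\Pi)$**.

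Agents in $S$ receive none of the $y_i$ as rewards, so $(\Omega,X,\Pi)$ determines $\mathcal H_S$. The expected number of nonzero labels is at most $K|I|p\gamma\le K|I|/p$. Thus
$$
\mathsf H(\Pi\mid\Omega)\le K\big(b|\partial S|+|I|/p\big)\ln2. \tag{10}
$$
In Steps 2–4 we condition on $\Omega$ and omit it from the notation.

*Step 2: the contribution of control.* Let $\mathcal F_k$ consist of $X^{<k}$ and the part of $\Pi$ produced before episode $k$. Then $X^k$ is independent of $\mathcal F_k$. Given $\mathcal F_k$, we have $z_i^k=f(x_i^k)x_i^k$ for some sign-valued function $f$.

Put $\bar z_i^k=\mathbb E[z_i^k\mid\mathcal F_k]$. The coordinates of $x_i^k$ are orthonormal, so Bessel's inequality gives $\|\bar z_i^k\|\le1$. Each coin is independent of everything that precedes it. Therefore
$$
\mathbb E\Big\|\sum_{k\in\mathcal K_i}y_i^k\bar z_i^k\Big\|^2\le K. \tag{11}
$$

*Step 3: the remainder.* Fix an agent $i$ and a coordinate $c$. All episode indices in this step range over $\mathcal K_i$. Write $y^k=y_i^k$, $w^k=z^k_{i,c}-\bar z^k_{i,c}$ and $W_{i,c}=\sum_kw^ky^k$. Predict $w$ forward in time and $y$ backward in time:
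$$
\hat w^k=\mathbb E[w^k\mid\Pi,X^{<k}],\qquad \hat y^k=\mathbb E[y^k\mid\Pi,(y^l)_{l>k}].
$$
Set $\xi^k=w^k-\hat w^k$, $\eta^k=y^k-\hat y^k$ and $\Psi=\sum_k\xi^k\eta^k$. Also set $\alpha_k=\mathbb E[(\xi^k)^2\mid\Pi]$ and $\beta_k=\mathbb E[(\eta^k)^2\mid\Pi]$.

Given $\Pi$, the variables $w^k,\xi^k$ are functions of $X^{\le k}$, and $y^k,\eta^k$ are functions of $Y$. Conditional independence gives $\mathbb E[\Psi\mid X,\Pi]=0$ and
$$
\mathbb E[W_{i,c}\Psi\mid\Pi]=\sum_{l,k}\mathbb E[w^l\xi^k\mid\Pi]\ \mathbb E[y^l\eta^k\mid\Pi]=\sum_k\alpha_k\beta_k.
$$
Here the first factor vanishes for $l<k$ and the second for $l>k$. The $\xi^k$ are orthogonal given $\Pi$, so $\mathbb E[\Psi^2\mid\Pi]$ equals the same sum. Also, $\mathbb EW_{i,c}^2=\sum_k\mathbb E(w^k)^2$, as in (11). By Jensen's inequality,
$$
\mathbb E\big(\mathbb E[W_{i,c}\mid X,\Pi]\big)^2\le\mathbb E(W_{i,c}-\Psi)^2=\sum_k\big(\mathbb E(w^k)^2-\mathbb E\alpha_k\beta_k\big).
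$$
Now $\alpha_k\le1$, since it averages conditional variances of the sign $z_{i,c}^k$. Moreover, $\mathbb E\alpha_k=\mathbb E(w^k)^2-\mathbb E(\hat w^k)^2$ and $\beta_k=1-\mathbb E[(\hat y^k)^2\mid\Pi]$. Restoring the index $i$, we obtain
$$
\mathbb E\big(\mathbb E[W_{i,c}\mid X,\Pi]\big)^2\le\sum_{k\in\mathcal K_i}\big(\mathbb E(\hat w_i^k)^2+\mathbb E(\hat y_i^k)^2\big). \tag{12}
$$

*Step 4: summing over the agents.* The coins are independent and fair. By (8) and the chain rule,
$$
\sum_i\sum_{k\in\mathcal K_i}\mathbb E(\hat y_i^k)^2\le2\sum_i\mathsf I\big((y_i^k)_{k\in\mathcal K_i};\Pi\big)\le2\,\mathsf I(Y;\Pi).
$$
Given $\mathcal F_k$, the signs $z_{i,c}^k$, $i\in I$, are independent functions of $X^k$. By (8),
$$
\sum_{i:\,k\in\mathcal K_i}\mathbb E(\hat w_i^k)^2\le2\,\mathsf I(X^k;\Pi\mid\mathcal F_k)=2\,\mathsf I(X^k;\Pi\mid X^{<k}).
$$
The equality holds because both informations equal $\mathsf H(X^k)-\mathsf H(X^k\mid\Pi,X^{<k})$. Summing over $k$ and using (12) gives, for every $c$,
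$$
\sum_i\mathbb E\big(\mathbb E[W_{i,c}\mid X,\Pi]\big)^2\le2\,\mathsf I(X;\Pi)+2\,\mathsf I(Y;\Pi)\le2\,\mathsf H(\Pi). \tag{13}
$$

Finally, $\tilde G_i$ is the sum of the vector in (11) and $(W_{i,c})_c$. Apply (9) and Jensen's inequality, sum (13) over $c$, and average over $\Omega$:
$$
\sum_i\Phi_i(\mu)\le4\big(2K|I|+4p\,\mathsf H(\Pi\mid\Omega)\big).
$$
The lemma follows from (10), since $8+16\ln2<20$. ∎

### E. Proof of Theorem 3.6

The upper bounds are Theorem 3.4. Below, $O(\cdot)$ may depend on $N,p,T$, and $K$ is large.

*Step 1: the problems are admissible.* We have $\pi_j\ge1/4=|\partial_c\pi_j|$. The sets $A_i$ are disjoint, so $|R_j|\le1$. Assumption 2.2 holds because $A_i\subseteq\mathcal C_i$.

Let $\varphi(\theta_i)=\mathbb E_\theta[z_i]$, a polynomial map. Given $x_j$, the actions of agent $j$ are independent with mean $\langle\theta_j,x_j\rangle/2$. So (6) gives
$$
J(\theta)=\sum_{i\in I}\frac{|A_i|}2\langle\mu_i,\varphi(\theta_i)\rangle-\frac18\|\theta\|^2 .
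$$
The Hessian is $-\frac14\mathrm{Id}+O(\gamma)$, the third derivatives are $O(\gamma)$, and $\nabla J(0)=O(\gamma)$. Hence $J$ is $\frac18$-strongly concave, $\theta^*=O(\gamma)$, and Assumption 2.3 holds.

*Step 2: a small gradient identifies $\mu_i$.* The Jacobian of $\varphi$ at zero is $(\kappa/2)\,\mathrm{Id}$, where $\kappa=\mathbb E|Q|$ and $Q$ is a sum of $T'$ independent fair signs. By Hölder's inequality,
$$
\kappa^2\ge(\mathbb EQ^2)^3/\mathbb EQ^4\ge T'/3\ge T/6.
$$
For $i\in I$, it follows that
$$
\nabla_iJ(\theta)=\tfrac14\big(\kappa|A_i|\mu_i-\theta_i\big)+O(\gamma\|\theta_i\|).
$$
Put $\hat\mu_i=\hat\theta_i/(\kappa|A_i|)$. Using $\|\hat\theta_i\|\le\kappa|A_i|\,\|\hat\mu_i-\mu_i\|+O(\gamma)$, we get
$$
\|\nabla_iJ(\hat\theta)\|\ge\tfrac15\kappa|A_i|\,\|\hat\mu_i-\mu_i\|-O(\gamma^2).
$$
If the algorithm has worst-case error $\mathcal R$ in the sense of (2), then for every $\mu$,
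$$
T|A_i|^2\,\mathbb E_\mu\|\hat\mu_i-\mu_i\|^2\le300\,\mathcal R+O(K^{-2}). \tag{14}
$$

*Step 3: the van Trees argument [20].* Draw the coordinates of $\mu$ independently with density $\psi(t)\propto(1-t^2/\gamma^2)^2$ on $[-\gamma,\gamma]$. Its Fisher information is $10/\gamma^2=10K/p$. The likelihood is polynomial in $\mu$ and $\psi$ vanishes at the endpoints. Integration by parts gives
$$
\mathbb E\Big[(\hat\mu_{i,c}-\mu_{i,c})\Big(G_{i,c}+\frac{\psi'(\mu_{i,c})}{\psi(\mu_{i,c})}\Big)\Big]=1.
$$
Since $\hat\mu_i$ is determined by $\mathcal H_S$, we may replace $G_i$ by $\mathbb E_\mu[G_i\mid\mathcal H_S]$, which has mean zero given $\mu$. Write $v_i=\mathbb E\|\hat\mu_i-\mu_i\|^2$. Summing over $c$ and applying the Cauchy–Schwarz inequality yields
$$
p^2/v_i\le\mathbb E\,\Phi_i(\mu)+10K. \tag{15}
$$
By Lemma 3.5, $\sum_{i\in I}1/v_i\le30K(b|\partial S|+|I|/p)/p$. Combining this with (14),
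$$
\mathcal R\ge\frac{pT}{9000\,K}\cdot\frac{\sum_{i\in I}|A_i|^2}{b|\partial S|+|I|/p}-O(K^{-2}). \tag{16}
$$

*Step 4: the term $D^2$.* Use the same construction with $I=\{i\}$ and $A_i=\mathcal C_i$, where $|\mathcal C_i|=D$. Replace $\mathcal H_S$ by the complete history. Inequalities (14) and (15) are unchanged. The terms of $G_i$ are martingale differences of squared norm at most $4p$, so $\Phi_i\le4pK$. Thus $v_i\ge p/(14K)$, and
$$
\mathcal R\ge\frac{pTD^2}{4200\,K}-O(K^{-2}). \tag{17}
$$
This bound also holds under full observations. Maximizing (16) over the finitely many packings and combining it with (17) proves both lower bounds with $c_0=10^{-4}$. ∎
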